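\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lin}{\nu^{\mathrm{lin}}}
\newcommand{\Ex}[1]{\left\langle#1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{myproof}[2]{\paragraph{Proof of #1~#2:}}{\hfill$\square$\medskip}

\title{Realizability of spiking moments in linear Hawkes networks\\ with weak inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moments of a linear Hawkes network obey closed equations. These equations are often used with inhibitory kernels, although the model then assigns negative firing intensities to some spike histories. We ask up to which order $p$ their solution gives the exact moments of some spike train, whatever the mechanism that generates it. Consider a neuron with baseline intensity $\lambda$ and self-inhibition $-he^{-t/\tau}$. If $p-1>\lambda/h$, no point process, stationary or not, has the moments predicted for the constant drive $\lambda$. If $p-1\le\lambda/h-C\lambda\tau$, where $C$ is a large absolute constant, we construct a causal neuron that has exactly the predicted moments up to order $p$ at all times. It may receive arbitrary input spike trains through excitatory kernels that decay no faster than $e^{-t/(3\tau)}$. For drives that are bounded below and fall at a controlled speed, the ratio of baseline to peak inhibition is also the asymptotic threshold in two classes of networks of any size. The first has weak, exponentially decaying signed connections, peak excitation at most comparable to peak inhibition, and comparable drives across neurons. The second has weak and brief self-inhibition, together with delayed, slowly decaying excitation of any strength.
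\end{abstract}

\section{Introduction}

A theory that links connectivity to spiking statistics has to deal with inhibition, if only because a neuron is less likely to fire just after a spike. The linear Hawkes process \citep{Hawkes1971} is attractive for such a theory because its moment equations close: the output moments up to a given order depend only on the input moments up to that order. Its cumulants are known at all orders for non-negative kernels \citep{Jovanovic2015,Ocker2017,Privault2022}. With a negative kernel, however, a few spikes in quick succession typically push the firing intensity below zero, and the model no longer defines a spike train.

The usual response is to rectify the intensity and to keep the linear formulas as an approximation. \citet{Gilson2020}, who study the propagation of moments of arbitrary order from correlated inputs, take this route for refractoriness. Their simulations of orders one to three suggest that the linear description remains adequate when self-inhibition has little effect on the mean rate. Similar numerical observations are reported by \citet{Bacry2016} and \citet{Privault2022}. Rigorous work on the rectified process has established stability, renewal properties and limit theorems \citep{Bremaud1996,Costa2020,Cattiaux2022}.

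Rectification is only one way to keep an intensity non-negative, and it already breaks the linear equation for the mean (Remark~\ref{rem:relu}). This leaves open how far the linear theory can be extended. Could a better designed refractory neuron obey the linear equations \emph{exactly}, for every input? Is there an order beyond which no neuron can? The order matters in applications: a triplet plasticity rule, for instance, is driven by third-order moments \citep{Pfister2006}.

These are realizability questions. The closest earlier results are those of \citet{Ambartzumian1991} and \citet{Kuna2007}, who construct point processes with a prescribed pair correlation at low density. The latter also treat triplet correlations under a hard-core assumption. Their theorems answer our question at order two for a stationary neuron with weak exponential self-inhibition (Section~\ref{sec:stat}). We know of no earlier result that locates the maximal order, or that realizes the moments by a causal response to time-varying inputs.

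We show that, for weak inhibition, the maximal order is governed by the ratio $\lambda/h$ of the baseline intensity to the peak of the inhibitory kernel. Theorem~\ref{th:no} rules out all orders $p>1+\lambda/h$ for a neuron with constant drive and strictly decaying self-inhibition. Theorem~\ref{th:yes}, the main result, is a construction that almost reaches this order. Theorems~\ref{th:weak} and~\ref{th:delay} give asymptotically matching bounds for weakly coupled signed networks, and for refractory neurons coupled by delayed excitation of any strength. The constructions require drives that are bounded below and fall at a controlled speed (Definition~\ref{def:adm}). They are exact on the whole time axis $[0,\infty)$, and the drives need not be bounded above.

\section{Results}

We consider $n$ neurons, with no spikes before time $0$ unless stated otherwise. Neuron $i$ receives the \emph{drive}
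\[
u_i(t)=\lambda_i(t)+\sum_k(\gamma_{ik}\ast x_k)(t)\ ,
\]
where $\lambda_i$ is a baseline, the $x_k$ are input spike trains and the $\gamma_{ik}$ are afferent kernels. We condition on the inputs and treat $u$ as a given measurable, locally bounded function. The recurrent kernels $\epsilon_{ij}$ are measurable and bounded, vanish for $t\le0$, and may have either sign. Angular brackets denote expectation.

\begin{notation}[Spikes and configurations]
A spike is a pair $z=(i,t)$. We write $u(z)=u_i(t)$ and $\epsilon(z,z')=\epsilon_{ij}(t-t')$ for $z'=(j,t')$. The measure $\dd z$ sums over neurons and integrates over time, and $E_t=\{1,\dots,n\}\times[0,t)$. A configuration is a finite set of spikes with distinct times. Integration over the configurations in a set $W$ is written
\[
\int_WF(\omega)\,\DD\omega=\sum_{k\ge0}\frac1{k!}\int_{W^k}F(\{z_1,\dots,z_k\})\,\dd z_1\cdots\dd z_k\ .
\]
\end{notation}
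Counting subsets gives the standard identity
\begin{equation}\label{eq:split}
\int_W\sum_{\xi\subset\zeta}F(\xi,\zeta\setminus\xi)\,\DD\zeta=\int_W\int_WF(\xi,\omega)\,\DD\xi\,\DD\omega\ .
\end{equation}

We identify the network activity $y$ with its set of spikes. Its \emph{factorial moment density} $\rho$ is defined by $\langle\sum_{\xi\subset y}\psi(\xi)\rangle=\int\psi\rho\,\DD\xi$ for $\psi\ge0$. The densities on configurations of at most $p$ spikes determine the moments $\Ex{y_{i_1}(t_1)\cdots y_{i_k}(t_k)}$ for $k\le p$, and conversely. The moments merely add the atomic terms in which indices coincide.

\begin{definition}[Linear prediction]
The linear intensity is $\lin(z|\eta)=u(z)+\sum_{z'\in\eta}\epsilon(z,z')$. The linear prediction is the solution of $\rho(\emptyset)=1$ and
\begin{equation}\label{eq:H}
\rho(\eta\cup z)=\lin(z|\eta)\,\rho(\eta)+\int\epsilon(z,z')\,\rho(\eta\cup z')\,\dd z'
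\qquad\text{for $z$ later than all spikes of $\eta$.}
\end{equation}
A point process is \emph{exact to order $p$} if its factorial moment densities of orders at most $p$ exist and equal the linear prediction almost everywhere.
\end{definition}

\begin{property}\label{prop:unique}
Eq.~\eqref{eq:H} has a solution that is locally bounded at each order. The equations of orders at most $k$ determine its part of order $k$ uniquely, up to null sets. This part is a polynomial of degree at most $k$ in the drive, and is analytic in the synaptic weights.
\end{property}

The proofs of Properties~\ref{prop:unique} and~\ref{prop:crit} are in the Appendix. For non-negative kernels and drives, the linear prediction gives the moments of the Hawkes process (Property~\ref{prop:crit}). For signed kernels it is therefore their analytic continuation to negative weights. For random inputs with finite moments, averaging the polynomial in Property~\ref{prop:unique} yields the mapping from input moments to output moments.

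\begin{remark}[Relation to the formulas of Gilson and Pfister]
Eq.~\eqref{eq:H} is the off-diagonal part of the consistency equation from which \citet{Gilson2020} start. We do not use the closed form in Theorem~2 of their arXiv text, which filters the uncoupled moment by $\widetilde\epsilon=\sum_{k\ge0}\epsilon^{\ast k}$ in each variable. That expression is not exact even for $\epsilon\ge0$. For one neuron at order two it puts the weight $u(t)$ on the diagonal $t_1=t_2$, whereas a spike train must put its mean rate $(\widetilde\epsilon\ast u)(t)$ there.
\end{remark}

A function of $(z,\eta)$, with $z=(i,t)$, is \emph{causal} if it depends on $\eta$ only through $\eta\cap E_t$. A non-explosive process with causal conditional intensity $\nu(z|\eta)\ge0$ has on $E_t$ the likelihood
\begin{equation}\label{eq:J}
J_t(\eta)=\prod_{z\in\eta}\nu(z|\eta)\ \exp\Big(-\int_{E_t}\nu(z|\eta)\,\dd z\Big)
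\end{equation}
with respect to $\DD\eta$ \citep[Section~7.3]{Daley2003}. A \emph{polynomial of degree at most $d$} is a function $Q(\eta)=\sum_{\xi\subset\eta,\,|\xi|\le d}\psi(\xi)$ with $\psi$ bounded and measurable. For exactness, it is enough that low-degree polynomials cannot detect the difference between $\nu$ and $\lin$.

\begin{property}\label{prop:crit}
Let $\nu$ be causal, and suppose that for each $T$ there is $B_T$ with $0\le\nu(z|\eta)\le B_T(1+|\eta|)$ for $z\in E_T$. Let $y$ have conditional intensity $\nu$. If
\begin{equation}\label{eq:orth}
\Ex{(\nu-\lin)(z|y)\;Q(y\cap E_t)}=0
\end{equation}
for all $z=(i,t)$ and all polynomials $Q$ of degree at most $p-1$, then $y$ is exact to order $p$.
\end{property}

\begin{definition}[Admissible drives and maximal order]\label{def:adm}
Fix $\lambda>0$, $A\ge1$ and $\tau>0$. A drive is admissible if
\begin{equation}\label{eq:adm}
u_i(t)\ge\lambda\qquad\text{and}\qquad u_j(s)\le A\,e^{(t-s)/(3\tau)}\,u_i(t)
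\qquad\text{for all $i,j$ and $0\le s\le t$.}
\end{equation}
The maximal order $p^*$ of a network is the supremum of the integers $p$ such that, for every admissible drive, some point process is exact to order $p$.
\end{definition}

Every drive with values in $[\lambda,A\lambda]$ is admissible. For one neuron, the drive $\lambda+\sum_k\gamma_k\ast x_k$ is admissible with $A=1$ for \emph{all} input spike trains, provided that each $\gamma_k\ge0$ and each $e^{t/(3\tau)}\gamma_k(t)$ is non-decreasing.

\subsection{Neuron with self-inhibition}

\begin{example}[Order two]\label{ex:two}
Let $n=1$, $u=\lambda$ and $\epsilon(t)=-he^{-t/\tau}$ for $t>0$, with $w=h\tau<1$. Substitution shows that the bounded solution of Eq.~\eqref{eq:H} on the whole line has rate $r=\lambda/(1+w)$ and pair density
\begin{equation}\label{eq:pair}
\rho(\{0,t\})=r^2-\frac{hr\,(2+w)}{2(1+w)}\,e^{-(1+w)|t|/\tau}\ .
\end{equation}
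This is non-negative if and only if $\lambda/h\ge1+w/2$. The relative change in the mean rate is of order $w$. However small it is, the second-order prediction is impossible when the baseline is low.
\end{example}

The same obstruction exists at every order. It is local in time and needs no smallness assumption.

\begin{theorem}[Orders that no spike train reaches]\label{th:no}
Let $n=1$. Let $\epsilon\le0$ be non-decreasing on $(0,\infty)$, with $\epsilon(s)<\epsilon(t)$ whenever $0<s<t$ and $\epsilon(s)<0$. Put $h=-\epsilon(0^+)$. Suppose that $u=\lambda>0$ on an open interval $I$ and that $(p-1)h>\lambda$. Then no point process on $[0,\infty)$ or on $\R$ has factorial moment densities that satisfy Eq.~\eqref{eq:H} for almost all configurations $\eta\cup z\subset I$ of at most $p$ spikes.
\end{theorem}

\begin{myproof}{Theorem}{\ref{th:no}}
Suppose that such densities $\rho\ge0$ exist. Shrink $I$ until its length satisfies $(p-1)\,|\epsilon(|I|)|>\lambda$. If $\eta\subset I$ has $p-1$ spikes and $t\in I$ is later than $\eta$, then $\lin(t|\eta)<0$. The integral in Eq.~\eqref{eq:H} is non-positive and the left-hand side is non-negative. Hence $\rho(\eta)=0$ for almost all such $\eta$.

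We now descend in the order. Suppose that $\rho$ vanishes almost everywhere on configurations of $k+1$ spikes in $I$, where $0\le k\le p-2$. For almost every $\eta\subset I$ with $k$ spikes and almost every later $t\in I$, Eq.~\eqref{eq:H} reads
\[
0=\lin(t|\eta)\,\rho(\eta)+\int_{s\le\inf I}\epsilon(t-s)\,\rho(\eta\cup s)\,\dd s\ .
\]
Both terms are non-decreasing in $t$, so both are constant on this set of $t$. If $k\ge1$, then $\lin(t|\eta)$ is strictly increasing there, which forces $\rho(\eta)=0$. The descent thus reaches $k=0$. There the first term is $\lambda$, so the integral is constantly $-\lambda$. But if the integral is negative at some $t$, it is strictly larger at every later time, by the assumption on $\epsilon$. This is a contradiction.
\end{myproof}

\begin{remark}[Rectification]\label{rem:relu}
Take such a kernel with $h>0$, and $u=\lambda$. The rectified neuron $\nu=[\lin]_+$ is not exact even to order one. Indeed, its rate satisfies $\rho=u+\epsilon\ast\rho+\Ex{[-\lin]_+}$. If the last term vanished almost everywhere on an interval, then $\nu=\lin$ there and Eq.~\eqref{eq:H} would hold on that interval at all orders, contradicting Theorem~\ref{th:no}.
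\end{remark}

\subsection{Network with weak signed connectivity}

Theorem~\ref{th:no} uses only the non-negativity of $\rho$, which in general is far from sufficient for realizability \citep[Section~2]{Kuna2007}. We now show that it nevertheless gives the right threshold under weak coupling.

\begin{notation}[Coupling parameters]\label{not:w}
In this subsection $|\epsilon_{ij}(t)|\le ae^{-t/\tau}$ for some $a>0$. With $\epsilon^\pm=[\pm\epsilon]_+$, we set
\[
w=na\tau\ ,\qquad h=\max_{i,j}\sup_t\epsilon^-_{ij}(t)\ ,\qquad g=\max_{i,j}\sup_t\epsilon^+_{ij}(t)\ ,\qquad C=4\cdot10^4\ .
\]
\end{notation}
Thus $h$ and $g$ are the peak inhibition and excitation, and $w$ bounds the total coupling of a neuron. For weights of order $1/n$, the parameter $w$ does not grow with the network size.

The idea is visible at order two. We cap the inhibition, which creates a surplus of firing after two recent spikes $z_1,z_2$. A polynomial of degree one satisfies $Q(\{z_1,z_2\})=Q(\{z_1\})+Q(\{z_2\})-Q(\emptyset)$. The surplus can therefore be cancelled in Eq.~\eqref{eq:orth} by firing slightly less after one recent spike, and slightly more after none. At higher orders we use the classical truncated inclusion-exclusion identity.

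\begin{property}\label{prop:interp}
If $Q$ has degree at most $d$ and $|\zeta|>d$, then
\[
Q(\zeta)=\sum_{\xi\subset\zeta,\ |\xi|\le d}(-1)^{d-|\xi|}\binom{|\zeta\setminus\xi|-1}{d-|\xi|}\,Q(\xi)\ .
\]
\end{property}

\begin{myproof}{Property}{\ref{prop:interp}}
M\"obius inversion gives $\psi(\xi')=\sum_{\xi\subset\xi'}(-1)^{|\xi'\setminus\xi|}Q(\xi)$ for $|\xi'|\le d$. Sum this over $\xi'\subset\zeta$. With $k=|\zeta\setminus\xi|$ and $q=d-|\xi|$, the coefficient of $Q(\xi)$ is $\sum_{l=0}^q(-1)^l\binom kl=(-1)^q\binom{k-1}q$.
\end{myproof}

Repairing approximate moment constraints by a small signed perturbation is a familiar device, for example in the study of $k$-wise independent bits \citep{Alon2003}. The difficulty here is that each correction changes the law from which later corrections are computed. This feedback has to be controlled for all times, with constants that do not grow with $p$.

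\begin{theorem}[Exact realization]\label{th:yes}
Let $p\ge1$ and $0<\alpha\le1$ satisfy
\begin{equation}\label{eq:hyp}
(p-1)\,h\le(1-\alpha)\,\lambda\qquad\text{and}\qquad CAw\,\exp\Big(\frac{3(p-1)g}{\alpha\lambda}\Big)\le\alpha\ .
\end{equation}
For every admissible drive there is a causal intensity $\nu$, with $\alpha u/4\le\nu\le2u+2(p-1)g$, whose spike trains are exact to order $p$ on $[0,\infty)$. The intensity at time $t$ uses the drive only on $[0,t]$. It is measurable in any parameter on which the drive depends measurably.
\end{theorem}

\begin{myproof}{Theorem}{\ref{th:yes}}
Put $d=p-1$ and $L=Ae^{3dg/(\alpha\lambda)}$, so that $CwL\le\alpha$. Throughout, $z=(i,t)$ and $\ell$ runs over $1,2,\dots$

\medskip\noindent\underline{Step 1: layers and windows.}
The non-decreasing functions $\phi_\ell(v)=\min(v,ae^{1-\ell})-\min(v,ae^{-\ell})$ sum to $v$ for $v\in[0,a]$. Set $\epsilon^\pm_\ell=\phi_\ell(\epsilon^\pm)$, $h_\ell=\phi_\ell(h)$ and $g_\ell=\phi_\ell(g)$. We use only the following facts about these layers:
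\begin{equation}\label{eq:layers}
\begin{gathered}
\textstyle\sum_\ell\epsilon^\pm_\ell=\epsilon^\pm\ ,\qquad0\le\epsilon_\ell^-\le h_\ell\ ,\qquad0\le\epsilon_\ell^+\le g_\ell\ ,\qquad\epsilon^\pm_\ell=0\text{ at lags}\ge\ell\tau\ ,\\
\textstyle\sum_\ell h_\ell=h\ ,\qquad\sum_\ell g_\ell=g\ ,\qquad\max(h_\ell,g_\ell)\le2ae^{-\ell}\ .
\end{gathered}
\end{equation}
Cut time into blocks $[k\tau,(k+1)\tau)$. The window $W_\ell=W_\ell(t)$ is the part of $E_t$ that lies in the block containing $t$ or in the $\ell$ preceding blocks. It contains all spikes that act on $z$ through layer $\ell$, and its duration is less than $(\ell+1)\tau$. Define
\[
N_\ell=|\eta\cap W_\ell(t)|\ ,\qquad b_\ell=10\,n\tau L\,u(z)\,e^{\ell/3}\ ,\qquad m_\ell=10\,b_\ell\ ,\qquad\bar u=2e^{3dg/(\alpha\lambda)}u\ .
\]
By Eq.~\eqref{eq:adm}, and because $\sum_\ell e^{-2\ell/3}<2$,
\begin{equation}\label{eq:b}
\int_{W_\ell}\bar u(z')\,\dd z'\le6n\tau L\,u(z)\,e^{(\ell+1)/3}\le b_\ell\ ,\qquad
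\sum_\ell2ae^{-\ell}m_\ell\le400\,wL\,u(z)\le\frac\alpha2u(z)\ .
\end{equation}

\medskip\noindent\underline{Step 2: a saturated intensity.}
Let $V^\pm_\ell(z|\eta)=\sum_{z'\in\eta}\epsilon^\pm_\ell(z,z')$ and
\[
\nu^0(z|\eta)=u(z)+\sum_\ell\min\big\{V^+_\ell,(d+m_\ell)g_\ell\big\}-\sum_\ell\min\big\{V^-_\ell,(d+m_\ell)h_\ell\big\}\ .
\]
Eqs.~\eqref{eq:hyp} and~\eqref{eq:b} give
\begin{equation}\label{eq:nu0}
\frac\alpha2u\le\nu^0\le\frac32u+dg\le\frac32e^{dg/\lambda}u\le\bar u\ .
\end{equation}
We have $\nu^0-\lin=\sum_\ell S_\ell$, where $S_\ell=[V^-_\ell-(d+m_\ell)h_\ell]_+-[V^+_\ell-(d+m_\ell)g_\ell]_+$. Since $V_\ell^-\le h_\ell N_\ell$ and $V_\ell^+\le g_\ell N_\ell$,
\begin{equation}\label{eq:S}
|S_\ell|\le2ae^{-\ell}\,[N_\ell-d-m_\ell]_+\ .
\end{equation}

Let $J^0_t$ be the likelihood~\eqref{eq:J} of $\nu^0$. Take $\eta\subset E_t$ with $N_\ell\le d$, and add a configuration $\omega\subset W_\ell$ of $k$ spikes. The likelihood changes in three ways.
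\begin{itemize}
\item Each new spike $z'$ brings a factor at most $\frac32e^{dg/\lambda}u(z')$.
\item The intensity at the spikes of $\eta$ before the window is unchanged. At each of the at most $d$ other spikes it rises by at most $kg$, from a value at least $\alpha\lambda/2$. Together they give a factor at most $e^{2kdg/(\alpha\lambda)}$.
\item The intensity at any $z'$ falls by at most $\sum_{z''\in\omega}\epsilon^-(z',z'')$. The exponential therefore gains a factor at most $e^{kw}\le(4/3)^k$.
\end{itemize}
Hence
\begin{equation}\label{eq:R0}
R^0:=\frac{J^0_t(\eta\cup\omega)}{J^0_t(\eta)}\le\prod_{z'\in\omega}\bar u(z')\ ,\qquad\text{so that}\qquad\int_{W_\ell,\ |\omega|=k}R^0\,\DD\omega\le\frac{b_\ell^k}{k!}\ .
\end{equation}

\medskip\noindent\underline{Step 3: small perturbations preserve this bound.}
We look for $\nu=\nu^0(1+f)$, where $|f|$ is bounded by the envelope
\[
\theta(t,\eta)=\frac1{144}\sum_\ell e^{-\ell/3}\,2^{N_\ell-d}\,\mathbf 1\{N_\ell\le d\}\ .
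\]
Since $\sum_\ell e^{-\ell/3}<3$, we have $\theta\le1/48$. The left end of $W_\ell(t)$ does not move while $t$ stays in one block. At the successive spikes of any configuration $\zeta$ in that block, $N_\ell$ is therefore strictly increasing. Summing a geometric series,
\begin{equation}\label{eq:block}
\sum_{(j,s)\in\zeta,\ s\text{ in a given block}}\theta(s,\zeta)\le\frac{3\cdot2}{144}=\frac1{24}\ .
\end{equation}
This bound depends neither on $d$ nor on the number of spikes, which is the reason for aligning the windows with blocks.

Let $\mathcal B$ be the set of measurable causal functions $f$ with $|f|\le\theta$. Let $\Delta(f,f')$ be the least $\Delta\ge0$ with $|f-f'|\le\Delta\theta$ everywhere. This makes $\mathcal B$ a complete metric space. Denote by $J_t^f$ the likelihood of $\nu^0(1+f)$, and by $R^f$ the corresponding ratio in Eq.~\eqref{eq:R0}. Contributions from before the window cancel by causality, so
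\[
\log R^f=\log R^0+\Psi^f(\eta\cup\omega)-\Psi^f(\eta)\ ,
\]
where
\[
\Psi^f(\zeta)=\sum_{z'\in\zeta\cap W_\ell}\log\big(1+f(z'|\zeta)\big)-\int_{W_\ell}(\nu^0f)(z'|\zeta)\,\dd z'\ .
\]
The window meets at most $\ell+1$ blocks, and $|\log(1+f)-\log(1+f')|\le2|f-f'|$. With $\Delta=\Delta(f,f')$, Eqs.~\eqref{eq:b}, \eqref{eq:nu0} and~\eqref{eq:block} give $|\Psi^f-\Psi^{f'}|\le\Delta\,[(\ell+1)/12+b_\ell/48]$. Consequently,
\[
|\log R^f-\log R^{f'}|\le\Delta X\ ,\qquad X=(\ell+1+b_\ell)/6\ .
\]
Taking $f'=0$ shows that $R^f\le e^XR^0$ on $\mathcal B$. Since $Xe^X\le e^{2X}$, we obtain
\begin{equation}\label{eq:Rf}
R^f\le e^{(\ell+1+b_\ell)/3}R^0\ ,\qquad|R^f-R^{f'}|\le\Delta\,e^{(\ell+1+b_\ell)/3}R^0\ .
\end{equation}

\medskip\noindent\underline{Step 4: the correction.}
Let $\eta\subset E_t$ and $q=d-N_\ell$. Set $c^f_\ell(z|\eta)=0$ if $q<0$, and otherwise
\begin{equation}\label{eq:c}
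c^f_\ell(z|\eta)=(-1)^{q+1}\int_{W_\ell,\ |\omega|>q}\binom{|\omega|-1}{q}\,S_\ell(z|\eta\cup\omega)\,\frac{J^f_t(\eta\cup\omega)}{J^f_t(\eta)}\,\DD\omega\ .
\end{equation}
Extend $c_\ell^f$ causally to all $\eta$. We use $\binom{k-1}q\le2^{-q}3^{k-1}$ and $[k-q-m_\ell]_+\le k\,2^{k-m_\ell}$. By Eqs.~\eqref{eq:S} and~\eqref{eq:R0},
\begin{align*}
\int_{W_\ell,\ |\omega|>q}\binom{|\omega|-1}q\,|S_\ell(z|\eta\cup\omega)|\,R^0\,\DD\omega
&\le2ae^{-\ell}\,2^{-q-m_\ell}\sum_{k\ge1}\frac{3^{k-1}(2b_\ell)^k}{(k-1)!}\\
&=4ab_\ell\,e^{-\ell}\,2^{-q}\,e^{(6-10\log2)b_\ell}\\
&\le4ab_\ell\,e^{-\ell}\,2^{-q}\,e^{-b_\ell/3}\ .
\end{align*}
The last factor cancels the growth in $b_\ell$ in Eq.~\eqref{eq:Rf}. Using $40e^{1/3}<56$, $u\le2\nu^0/\alpha$ and $112/C<1/288$, we find
\[
|c^f_\ell|\le4e^{1/3}ab_\ell\,e^{-2\ell/3}2^{-q}\le56\,wL\,u\,e^{-\ell/3}2^{-q}\le\frac{\nu^0}{288}\,e^{-\ell/3}2^{-q}\ .
\]
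The same bound multiplied by $\Delta$ holds for $|c^f_\ell-c^{f'}_\ell|$. Thus the map $\mathcal Tf=\sum_\ell c^f_\ell/\nu^0$ satisfies $|\mathcal Tf|\le\theta/2$ and $\Delta(\mathcal Tf,\mathcal Tf')\le\Delta(f,f')/2$. It has a unique fixed point $f\in\mathcal B$. Dropping the superscript $f$, we define
\[
\nu=\nu^0(1+f)=\lin+\sum_\ell(S_\ell+c_\ell)\ .
\]
The bounds on $\nu$ follow from Eq.~\eqref{eq:nu0} and $|f|\le1/48$. Each iterate $\mathcal T^k0$ at time $t$ uses the drive only on $[0,t]$ and is measurable in its parameters. The pointwise limit $f$ inherits both properties.

\medskip\noindent\underline{Step 5: exactness.}
Fix $z$, $\ell$, a configuration $\eta_0$ before $W_\ell$, and a polynomial $Q$ of degree at most $d$. By Eq.~\eqref{eq:S}, $S_\ell(z|\eta_0\cup\zeta)$ vanishes unless $\zeta\subset W_\ell$ has more than $d$ spikes. Property~\ref{prop:interp} and Eq.~\eqref{eq:split} then give, with $q=d-|\xi|$,
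\begin{multline*}
\int_{W_\ell}(S_\ell J_t)(\eta_0\cup\zeta)\,Q(\zeta)\,\DD\zeta\\
=\int_{W_\ell,\ |\xi|\le d}Q(\xi)\,(-1)^q\int_{W_\ell,\ |\omega|>q}\binom{|\omega|-1}q(S_\ell J_t)(\eta_0\cup\xi\cup\omega)\,\DD\omega\,\DD\xi\ .
\end{multline*}
All integrals converge absolutely because $\nu$ is bounded on $E_t$. By Eq.~\eqref{eq:c}, this identity says that
\begin{equation}\label{eq:local}
\int_{W_\ell}(S_\ell+c_\ell)(z|\eta_0\cup\zeta)\,J_t(\eta_0\cup\zeta)\,Q(\zeta)\,\DD\zeta=0\ .
\end{equation}
A polynomial of degree at most $d$ in $\eta_0\cup\zeta$ is also one in $\zeta$. We can therefore integrate Eq.~\eqref{eq:local} over $\eta_0$ and sum over $\ell$, using the bound $\sum_\ell(|S_\ell|+|c_\ell|)\le2a|\eta|+\nu^0$. This yields Eq.~\eqref{eq:orth}, and Property~\ref{prop:crit} completes the proof.
\end{myproof}

To bound $p^*$ from above in a network, we examine bursts at the initial time.

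\begin{property}\label{prop:burst}
Consider any bounded kernels such that $\epsilon_{jj}(0^+)$ exists, and the constant drive $\lambda'$. If $\eta$ consists of $k$ spikes of neuron $j$ in $[0,\delta]$, the linear prediction satisfies
\[
\rho(\eta)\longrightarrow\pi_k=\prod_{l=0}^{k-1}\big(\lambda'+l\,\epsilon_{jj}(0^+)\big)\qquad\text{uniformly as }\delta\to0\ .
\]
In particular, if $\epsilon_{jj}(0^+)<0$, then $p^*-1\le\lambda/|\epsilon_{jj}(0^+)|$.
\end{property}

\begin{myproof}{Property}{\ref{prop:burst}}
The integral in Eq.~\eqref{eq:H} is $O(\delta)$, so the limit follows by induction on $k$. If $(p-1)|\epsilon_{jj}(0^+)|>\lambda$, choose $\lambda'$ between these two numbers so that no factor vanishes. Then $\pi_k<0$ for some $k\le p$, and no process is exact to order $p$ for this admissible drive.
\end{myproof}

\begin{theorem}[Maximal order under weak coupling]\label{th:weak}
In the setting of Notation~\ref{not:w}, let the kernels be right-continuous on $(0,\infty)$ with limits at $0^+$, and let $h>0$.
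\begin{enumerate}
\item[(a)] If the network is purely inhibitory ($g=0$) and $CAw\le1$, then
\[
\big\lfloor(1-CAw)\,\lambda/h\big\rfloor\le p^*-1\le\big\lfloor\lambda/h\big\rfloor\ .
\]
\item[(b)] For signed kernels, if $0<\alpha\le1$ and $CAw\,e^{3g/(\alpha h)}\le\alpha$, then
\[
\big\lfloor(1-\alpha)\,\lambda/h\big\rfloor\le p^*-1\le(1+\alpha)\,\lambda/h\ .
\]
\end{enumerate}
In particular, $p^*\sim\lambda/h$ as $w\to0$ with $\lambda,\tau,A$ fixed and $g/h$ bounded, uniformly in $n$.
\end{theorem}

\begin{myproof}{Theorem}{\ref{th:weak}}
The lower bounds follow from Theorem~\ref{th:yes}. In (a) take $\alpha=CAw$, and in (b) use $(p-1)/\lambda\le1/h$.

For the upper bounds, let $2\le p\le p^*$, $d=p-1$ and $w_+=\max_i\sum_j\int\epsilon^+_{ij}\le w<1$. Fix $h'\in(0,h)$. There are $i,j$ and an interval $(t_1,t_2)$ on which $\epsilon_{ij}\le-h'$. Take a constant drive $\lambda'>\lambda$ for which $\pi_d\ne0$ in Property~\ref{prop:burst}. The prediction is non-negative almost everywhere up to order $p$, so $\pi_d>0$.

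For small $\delta$ we can thus choose $\eta$, made of $d$ spikes of neuron $j$ in $[0,\delta]$, such that $P(z)=\rho(\eta\cup z)/\rho(\eta)$ is non-negative almost everywhere. It is bounded on $E_{t_2}$ uniformly in $\delta$. Let $M$ be its supremum over all neurons and times in $(\delta,t_2)$. At these times Eq.~\eqref{eq:H} gives
\[
P(z)\le\lin(z|\eta)+w_+M+O(\delta)\ .
\]
Taking the supremum yields $(1-w_+)M\le\lambda'+dg+O(\delta)$. Taking $z=(i,t)$ with $t\in(t_1+\delta,t_2)$ and $P(z)\ge0$ yields $0\le\lambda'-dh'+w_+M+O(\delta)$. Eliminate $M$ and let $\delta\to0$, $\lambda'\to\lambda$ and $h'\to h$:
\[
d\,\big((1-w_+)h-w_+g\big)\le\lambda\ .
\]
In (a) we have $w_+=0$. In (b) the hypothesis gives $w(1+g/h)\le\alpha/2$, so $dh\le\lambda/(1-\alpha/2)\le(1+\alpha)\lambda$.
\end{myproof}

\subsection{Network with strong delayed excitation}

Since the construction is causal in the drive, a single neuron built by Theorem~\ref{th:yes} can be placed inside a feedback loop. If the loop has a sufficient delay, exactness survives, whatever the size of the network and the strength of the excitation.

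\begin{theorem}[Maximal order for refractory neurons with delayed excitation]\label{th:delay}
Let $\epsilon_{ij}=\chi_{ij}-\delta_{ij}\kappa$. Suppose that $0\le\kappa\le h$, that $\kappa$ vanishes outside $(0,\tau)$, and that $\kappa(0^+)=h>0$. Suppose that each $\chi_{ij}\ge0$ is bounded and vanishes for $t\le2\tau$, and that $e^{t/(3\tau)}\chi_{ij}(t)$ is non-decreasing. If $3CAh\tau\le1$, then
\[
\big\lfloor\lambda/h-3CA\lambda\tau\big\rfloor\le p^*-1\le\big\lfloor\lambda/h\big\rfloor\ .
\]
This remains true if Eq.~\eqref{eq:adm} is required only for $i=j$. Each neuron of the realizing network uses only the history of its own spikes and of its own total excitatory input.
\end{theorem}

\begin{myproof}{Theorem}{\ref{th:delay}}
The upper bound is Property~\ref{prop:burst}. For the lower bound, apply the construction of Theorem~\ref{th:yes} to one neuron with kernel $-\kappa$, taking $a=eh$ and $\alpha=3CAh\tau$. Use the single layer $\epsilon_1^-=\kappa$, $h_1=h$, which satisfies Eq.~\eqref{eq:layers}. Only $S_1$ and $c_1$ are then non-zero.

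Give a copy of this neuron the drive $U_i=u_i+\sum_j\chi_{ij}\ast y_j$, for each $i$. By the assumption on $\chi_{ij}$, this is an admissible single-neuron drive for every configuration $y$. The resulting network intensity is causal and at most $2U_i$, so it satisfies the growth condition of Property~\ref{prop:crit}. Its difference from the linear intensity of the network is $S_1+c_1$, computed with the drive $U_i$.

Fix $z=(i,t)$. Condition on all spikes before $t$, except for the spikes $\zeta$ of neuron $i$ in the window $W_1(t)$. This window is shorter than $2\tau$, so $\zeta$ affects none of the drives $U_1,\dots,U_n$ on $[0,t]$. As a function of $\zeta$, the network likelihood~\eqref{eq:J} is therefore a constant multiple of the single-neuron likelihood with the fixed drive $U_i$. A polynomial of degree at most $p-1$ in the network activity is also one in $\zeta$. Eq.~\eqref{eq:local} now gives Eq.~\eqref{eq:orth} conditionally, hence unconditionally, and Property~\ref{prop:crit} applies.
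\end{myproof}

\subsection{Further examples}

\begin{example}[The refractory neuron of Gilson and Pfister]
\citet{Gilson2020} use the self-inhibition $-(w/\tau)e^{-t/\tau}$ with $\tau=1.5$~ms, and excitatory kernels proportional to $e^{-t/5}-e^{-t}$ with $t$ in ms. Take one such neuron, with baseline $\lambda$ and afferent kernels of this shape. Since $3\tau<5$~ms, all input spike trains give admissible drives with $A=1$. For $Cw\le1$, Theorem~\ref{th:weak}(a) reads
\[
\Big\lfloor\frac{\lambda\tau}w-C\lambda\tau\Big\rfloor\le p^*-1\le\Big\lfloor\frac{\lambda\tau}w\Big\rfloor\ .
\]
So $p^*=\lambda\tau/w+O(1)$ as $w\to0$. The two bounds coincide whenever the fractional part of $\lambda\tau/w$ is at least $C\lambda\tau$. The upper bound holds for every $w$, by Theorem~\ref{th:no}. For the simulated weight $w=0.1$, exactness at order two requires a baseline above $66$~Hz, and at order three above $133$~Hz.
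\end{example}

\begin{example}[A rectangular kernel]
Let $\epsilon=-h\mathbf 1_{(0,\tau)}$ and $u=Kh$ for an integer $K$. The linear intensity vanishes after $K$ recent spikes and never becomes negative, so the process is exact to all orders. The case $K=1$ is the dead-time example of \citet{Cattiaux2022}. Strict monotonicity is thus needed in Theorem~\ref{th:no}. By Property~\ref{prop:burst}, an arbitrarily small change of the constant drive destroys exactness at order $K+2$.
\end{example}

\begin{example}[Balanced input]\label{ex:bal}
Small individual weights cannot replace the assumption on the total coupling in Theorem~\ref{th:weak}. Let one neuron receive $N$ connections $he^{-t/\tau}$ and $N$ connections $-he^{-t/\tau}$ from $2N$ otherwise unconnected neurons, and let all drives equal $\lambda$. Suppose that a process is exact to order three. The presynaptic neurons then have Poisson moments up to that order. Hence $V=\lin-\lambda$ at the target neuron has vanishing first and third moments, and variance $\sigma^2=N\lambda h^2\tau(1-e^{-2t/\tau})$.

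The polynomial $(V-\sigma)^2$ is non-negative and has degree two. By Eq.~\eqref{eq:H}, its expected sum over the spikes of the target neuron has the time density
\[
\Ex{(\lambda+V)(V-\sigma)^2}=2\sigma^2(\lambda-\sigma)\ .
\]
This is eventually negative if $Nh^2\tau>\lambda$. In that case $p^*\le2$, however large $\lambda/h$ is.
\end{example}

\section{Relationship with stationary realizability}\label{sec:stat}

The realizability problem is usually posed for translation-invariant data. Our construction gives a result in that form too.

\begin{corollary}\label{cor:stat}
Under the hypotheses of Theorem~\ref{th:yes}, let the admissible drive be constant in time. Then Eq.~\eqref{eq:H} on the whole line has a unique bounded solution up to order $p$, and it is realized by a stationary point process.

In particular, for one neuron with drive $\lambda$ and kernel $-he^{-t/\tau}$, the stationary equations up to order $p$ are realizable if $p-1\le\lambda/h-C\lambda\tau$. They are not realizable if $p-1>\lambda/h$.
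\end{corollary}

\begin{myproof}{Corollary}{\ref{cor:stat}}
At each order, the integral operator in Eq.~\eqref{eq:H} has norm at most $w<1$ on bounded functions. This gives existence and uniqueness of the bounded solution.

The intensity of Theorem~\ref{th:yes} is now bounded by a constant $B$, so the process can be embedded in a Poisson process of rate $B$ per neuron. Shift it backward by an independent uniform time in $[0,T]$. The resulting laws are tight, with uniformly bounded local moments of all orders. Along a subsequence $T\to\infty$ they converge to a stationary law, and the factorial moment measures converge as well. The densities of order $k$ are at most $B^k$, so they converge in the weak-$\ast$ sense.

For configurations in a fixed bounded interval, the shifted densities satisfy Eq.~\eqref{eq:H} up to an error $O(1/T)$. The kernels are integrable, so the equation passes to the limit. The last two assertions follow by taking $a=h$, $A=1$ and $\alpha=Ch\tau$, and from Theorem~\ref{th:no}.
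\end{myproof}

At order two a better constant follows from earlier work. A rate $r$ and a pair density $r^2G(t)$, with $G$ even and $0\le G\le1$, are realizable whenever $r\int(1-G)\le1/e$ (\citealp{Ambartzumian1991}; \citealp[Theorem~3.1]{Kuna2007}). For Eq.~\eqref{eq:pair} we have $r\int(1-G)=1-(1+w)^{-2}$. So for $w\le1/4$, the condition $\lambda/h\ge1+w/2$ of Example~\ref{ex:two} is necessary and sufficient. This also shows that a relative gap of order $w$ cannot be removed from the sufficient condition in Corollary~\ref{cor:stat}.

Those authors prescribe all higher correlations by a product formula and then prove positivity by a cluster expansion. The third-order version \citep[Proposition~4.1]{Kuna2007} assumes a hard core and a triplet factor of finite range, and the pair density~\eqref{eq:pair} has no hard core. Here the correlations beyond order $p$ are left free, and the ordering of time takes the place of the expansion.

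\section{Discussion}

Two different numbers describe how mild a refractory kernel is. Its integral $h\tau$ controls the change in the mean rate, which is the criterion put forward by \citet{Gilson2020}. Its peak relative to the baseline, $h/\lambda$, controls how many of the predicted moments can belong to a spike train. A moment of order $p$ probes the intensity after $p-1$ prescribed spikes, so these spikes must not be able to exhaust the baseline. For the networks of Theorems~\ref{th:weak} and~\ref{th:delay}, this is asymptotically the only obstruction. Longer bursts still occur in the constructed process and make the linear intensity negative, but their effect on the first $p$ moments is cancelled exactly.

Below the threshold, any calculation that involves only moments up to order $p$ is therefore an exact statement about some causal spiking network. An example is the expected drift of a triplet plasticity rule at fixed weights. Above the threshold, no choice of nonlinearity or hidden variables makes all the predicted moments exact for all admissible drives. They may still be good approximations, which is a separate question.

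The results have three main limitations. First, the constant $C$ is large and has not been optimized, so the construction does not reach weights such as $0.1$. The impossibility results for self-inhibition have no such restriction. Second, the constructed intensity depends on $p$ and is not a function of the membrane potential alone. In Theorem~\ref{th:yes} it may also use the past of the whole network. It shows what is possible and is not proposed as a biophysical model. Third, the construction does not cover strong excitation without delays, or balanced networks with weights of order $n^{-1/2}$. In the first case Property~\ref{prop:burst} still bounds the order, but we do not know whether the bound is attained. In the second, Example~\ref{ex:bal} shows that the threshold must also involve the variance of the synaptic input.

\appendix
\section{Appendix}

\begin{myproof}{Property}{\ref{prop:unique}}
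Fix $T$ and argue by induction on $k$. On bounded functions of configurations of $k$ spikes in $E_T$, use the norm
\[
\|F\|=\sup_\zeta\,|F(\zeta)|\exp\Big(-\beta\sum_{(j,s)\in\zeta}s\Big)\ .
\]
Write $\zeta=\eta\cup z$, where $z$ is the latest spike. The operator $F\mapsto\int\epsilon(z,z')F(\eta\cup z')\,\dd z'$ replaces $z$ by an earlier spike. Its norm is at most $n\sup|\epsilon|/\beta$, which is less than $1$ for large $\beta$. The same estimate holds with essential suprema. The equation of order $k$ therefore has a unique bounded solution, given by a Neumann series applied to $\lin(z|\eta)\rho(\eta)$.

The operator does not involve the drive, and $\lin$ is affine in it, so the degree in the drive rises by at most one at each order. The series converges locally uniformly when each kernel is multiplied by a complex weight, which gives analyticity.
\end{myproof}

\begin{myproof}{Property}{\ref{prop:crit}}
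By thinning, $y\cap E_T$ can be embedded in the process in which each neuron fires at rate $B_T$ times one plus the total number of earlier spikes. This is a Yule process with uniformly distributed labels. Equivalently, it is a Poisson process whose rate $B_Te^{nB_Tt}$ per neuron is multiplied by a common standard exponential variable. Hence $y$ does not explode, and it has bounded factorial moment densities $\rho$ of each order on $E_T$.

Let $\psi$ be bounded and supported on configurations of $k\le p-1$ spikes, and let $Q$ be the associated polynomial. The defining property of the conditional intensity gives, for almost every $z=(i,t)$,
\[
\int_{E_t}\psi(\eta)\,\rho(\eta\cup z)\,\DD\eta=\Ex{\nu(z|y)\,Q(y\cap E_t)}\ .
\]
By Eq.~\eqref{eq:orth} we may replace $\nu$ with $\lin$. Expand $Q$ as a sum over $\eta\subset y$, and split the spikes that contribute to $\lin$ into those inside and outside $\eta$. The right-hand side becomes
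\[
\int_{E_t}\psi(\eta)\Big[\lin(z|\eta)\,\rho(\eta)+\int\epsilon(z,z')\,\rho(\eta\cup z')\,\dd z'\Big]\DD\eta\ .
\]
Letting $\psi$ range over a countable determining family proves Eq.~\eqref{eq:H} almost everywhere up to order $p$. Property~\ref{prop:unique} identifies $\rho$ with the linear prediction.
\end{myproof}

\end{document}
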